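\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bpi}{\bar\pi_\beta}
\newcommand{\tP}{\widetilde P}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tB}{\widetilde B}
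\newcommand{\tmu}{\widetilde\mu_\eta}

\begin{document}

\title[SGHMC without continuity in average]{Stochastic gradient Hamiltonian Monte Carlo converges at order one in Wasserstein-2 distance without any continuity of the mean gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic gradient Hamiltonian Monte Carlo (SGHMC) algorithm with step size $\eta$ for a dissipative non-convex objective whose gradient is the sum of a Lipschitz field and a bounded measurable field. Neither the stochastic gradient nor its mean has to be continuous. If the gradient noise has four moments, the law of the $n$-th iterate is within $C\eta+Ce^{-c\eta n}$ of the target in Wasserstein-2 distance, and the order $\eta$ is exact for every problem in this class. Liang, Neufeld and Zhang obtained the order $\eta^{1/4}$ under an additional continuity in average condition, which makes the mean gradient Lipschitz. With two moments we obtain $\sqrt{\eta\log(1/\eta)}$, which is optimal up to the logarithm. We also prove first-order bounds in Wasserstein-1 distance, in total variation for the position, and for the expected excess risk. The results cover quantile estimation for laws with atoms and deep ReLU networks with bounded weights on finite data sets. The main tool is a velocity averaging estimate for the Poisson equation of the discrete chain.
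\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
\noindent We are concerned with the problem
\begin{equation}\label{opt}
\operatorname{minimize}\quad \R^d\ni\theta\mapsto u(\theta):=\E[U(\theta,X)],
\end{equation}
where $X$ is a random data point and the loss $U$ may be neither convex nor differentiable in $\theta$. An estimator $\hat\theta$ is judged by its expected excess risk $\E[u(\hat\theta)]-\inf u$. For large $\beta>0$, a sample from $\pi_\beta(\mathrm d\theta)\propto e^{-\beta u(\theta)}\dd\theta$ is a good estimator, see \cite{RRT}. This measure is the position marginal of
\[
\bpi(\mathrm d\theta,\mathrm dv)\propto\exp\big(-\beta(u(\theta)+|v|^2/2)\big)\dd\theta\dd v,
\]
the equilibrium of the underdamped Langevin dynamics with friction $\gamma>0$. The SGHMC algorithm \cite{CFG}, in the form studied in \cite{LNZ}, is the Euler scheme for these dynamics with $\nabla u$ replaced by an unbiased estimate $H$:
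\begin{equation}\label{sghmc}
\begin{aligned}
V^\eta_{n+1}&=V^\eta_n-\eta\big[\gamma V_n^\eta+H(\theta^\eta_n,X_{n+1})\big]+\sqrt{2\gamma\eta\beta^{-1}}\,\xi_{n+1},\\
\theta^\eta_{n+1}&=\theta^\eta_n+\eta V^\eta_n .
\end{aligned}
\end{equation}

Non-convex error bounds for SGHMC with $H$ Lipschitz in $\theta$ were given in \cite{AS,CR,GGZ}. Liang, Neufeld and Zhang \cite[Theorem 3.1]{LNZ} allowed $H$ to jump and proved
\begin{equation}\label{old}
W_2\big(\cL(\theta_n^\eta,V_n^\eta),\bpi\big)\le C\eta^{1/4}+Ce^{-c\eta n}.
\end{equation}
Their central hypothesis is the continuity in average condition
\begin{equation}\label{cia}
\E|H(\theta,X)-H(\theta',X)|\le L|\theta-\theta'| .
\end{equation}
It implies that $\nabla u$ is Lipschitz, so the law of the data has to smooth out every jump of $H$. It typically fails for a nonsmooth loss when the data are drawn from a finite training set.

We remove \eqref{cia} and put nothing in its place. At the same time we replace $\eta^{1/4}$ in \eqref{old} by the optimal order $\eta$ when the noise has four moments, and by $\sqrt{\eta\log(1/\eta)}$ when it has two. The algorithm is unchanged and the friction is arbitrary.

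The difficulty is that the force is rough in $\theta$, while the Gaussian noise acts only on $v$. A single step can make an energy error of order $\eta$, so the errors of $1/\eta$ steps could add up to order one. We show that they cancel. Free transport converts oscillations in $\theta$ into oscillations in $v$, and these average out against $\bpi$, which is smooth in $v$.

We end with some notation. We write $z=(\theta,v)\in\R^{2d}$, $\jb{z}:=(1+|z|^2)^{1/2}$ and $\mu(f):=\int f\dd\mu$. The law of $Z$ is $\cL(Z)$, and $W_p$ is the Wasserstein distance of order $p$ for the Euclidean norm. For a signed measure $\nu$ on a Euclidean space, $\|\nu\|_{\mathrm{TV},2}:=\int\jb{\cdot}^2\dd|\nu|$. The norm and inner product of $L^2(\R^{2d})$ with Lebesgue measure are $\|\cdot\|_2$ and $(\cdot,\cdot)$. The space $H^j_v$ has norm $\sum_{i\le j}\|\nabla_v^i\cdot\|_2$; it involves no derivative in $\theta$.

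\section{Setting and Assumptions}\label{sec:setting}
\subsection{Setting}
Let $u:\R^d\to\R$ be locally Lipschitz, let $X$ be an $\R^m$-valued random variable, and let $H:\R^d\times\R^m\to\R^d$ be Borel. We suppose that $h(\theta):=\E[H(\theta,X)]$ exists for every $\theta$ and that $h=\nabla u$ Lebesgue almost everywhere. In \eqref{sghmc}, the $X_n$ are copies of $X$ and the $\xi_n$ are standard Gaussian vectors in $\R^d$. These variables and the initial state are mutually independent, and
\[
m_0:=1+\E|\theta_0^\eta|^2+\E|V_0^\eta|^2<\infty .
\]

\subsection{Assumptions}
\begin{assumption}\label{A1}
There is $L>0$ such that $|h(0)|\le L$ and $|h(\theta)-h(\theta')|\le L(1+|\theta-\theta'|)$ for all $\theta,\theta'$.
\end{assumption}
\begin{assumption}\label{A2}
There are $q\in[2,4]$ and $\sigma>0$ such that $\E|H(\theta,X)-h(\theta)|^q\le\sigma^q\jb\theta^q$ for all $\theta$.
\end{assumption}
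\begin{assumption}\label{A3}
There are $a>0$ and $b\ge0$ such that $\theta\cdot h(\theta)\ge a|\theta|^2-b$ for all $\theta$.
\end{assumption}

Throughout, $C$, $c$ and $\eta_0$ are positive constants that depend only on $(d,\beta,\gamma,L,q,\sigma,a,b)$. The values of $C$ and $c$ may change between occurrences, and $\eta_0\le e^{-1}$ is decreased finitely many times.

\begin{remark}\label{rmk:LNZ}
In \cite{LNZ}, $H=F+G$, where $F$ is Lipschitz in $\theta$ and $|G(\theta,x)|\le\bar K_1(x)$. Assumptions 1, 2 and 4 of \cite{LNZ} imply our Assumptions \ref{A1}--\ref{A3} with $q=2$, and with $q=4$ if $\E[\bar K_1(X)^4]<\infty$. Assumption 3 of \cite{LNZ}, which is \eqref{cia}, is not needed for this.
\end{remark}

\begin{remark}\label{rmk:E}
Fix a smooth even probability density $\varphi$ supported in the unit ball, and define the smoothed energy $\cE(z):=\beta\big((u*\varphi)(\theta)-u(0)+|v|^2/2\big)$. Let $p$ be the density of $\bpi$. Under Assumptions \ref{A1} and \ref{A3},
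\begin{equation}\label{Eprop}
\begin{gathered}
|\nabla_\theta\cE-\beta h|\le C,\qquad |\nabla^j\cE|\le C\quad(j=2,3),\\
c|z|^2-C\le\cE(z)\le C\jb z^2,\qquad ce^{-\cE}\le p\le Ce^{-\cE}.
\end{gathered}
\end{equation}
Moreover, $\operatorname{Var}_{\bpi}(f)\le C\bpi(|\nabla f|^2)$ for all bounded Lipschitz $f$.
\end{remark}

\noindent Both remarks are proved in Appendix \ref{app:A}.

\section{Main results and overview}\label{sec:main}
\noindent Define
\[
\delta_q(\eta):=\eta^{q/2}\big(\log(1/\eta)\big)^{2-q/2},\qquad\text{so that}\qquad \delta_4(\eta)=\eta^2,\quad\delta_2(\eta)=\eta\log(1/\eta).
\]

\begin{theorem}\label{thm:W2}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\beta,\gamma>0$. There are $C,c,\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $n\ge0$,
\[
W_2\big(\cL(\theta_n^\eta,V_n^\eta),\bpi\big)\le C\sqrt{\delta_q(\eta)}+C\sqrt{m_0}\,e^{-c\eta n}.
\]
In particular, for $q=4$ the first term is $C\eta$. In that case the distance is at most $\epsilon$ if $\eta=\min\{\eta_0,\epsilon/(2C)\}$ and $n\ge(c\eta)^{-1}\log(2C\sqrt{m_0}/\epsilon)$.
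\end{theorem}

The next two bounds are of order $\eta$ for every $q>2$, and of order $\eta\log(1/\eta)$ for $q=2$.

\begin{corollary}\label{cor:W1}
In the setting of Theorem \ref{thm:W2},
\[
W_1\big(\cL(\theta_n^\eta,V_n^\eta),\bpi\big)+\big\|\cL(\theta_n^\eta)-\pi_\beta\big\|_{\mathrm{TV},2}\le C\big(\eta+\delta_q(\eta)\big)+Cm_0e^{-c\eta n}.
\]
\end{corollary}

\begin{theorem}\label{thm:risk}
In the setting of Theorem \ref{thm:W2},
\[
\E[u(\theta_n^\eta)]-\inf u\le C\big(\eta+\delta_q(\eta)\big)+Cm_0e^{-c\eta n}+\frac d\beta\Big(2+\log(1+\beta L)+\frac12\log\frac{b+d/\beta}{ad}\Big).
\]
The right-hand side can be made arbitrarily small by choosing first $\beta$, then $\eta$, then $n$.
\end{theorem}

Theorem \ref{thm:W2} is sharp for $q=4$, and sharp up to the logarithm for $q=2$.

\begin{proposition}\label{prop:lower}
Let $0<\eta\le\eta_0$.
\begin{enumerate}
\item[(i)] For every problem satisfying Assumptions \ref{A1}--\ref{A3}, $\lim_nW_2(\cL(\theta_n^\eta,V_n^\eta),\bpi)\ge c\eta$.
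\item[(ii)] Let $d=\beta=\gamma=1$, $u(\theta)=\theta^2/2$ and $H(\theta,x)=\theta+x$. There is a centred $X$ of unit variance, whose law depends on $\eta$, such that $\lim_nW_2(\cL(\theta_n^\eta,V_n^\eta),\bpi)\ge\sqrt\eta/2$.
\end{enumerate}
\end{proposition}

\subsection{Related papers and discussion}
The closest work is \cite{LNZ}. The dependence on the step size compares as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
 & mean gradient & $W_2$ & $W_1$ & excess risk\\
\hline
\cite{LNZ} & Lipschitz & $\eta^{1/4}$ & $\eta^{1/2}$ & $\eta^{1/4}$\\
here, $q=2$ & Lipschitz $+$ bounded & $\sqrt{\eta\log(1/\eta)}$ & $\eta\log(1/\eta)$ & $\eta\log(1/\eta)$\\
here, $q=4$ & Lipschitz $+$ bounded & $\eta$ & $\eta$ & $\eta$\\
\hline
\end{tabular}
\end{center}
The hypotheses stated in \cite{LNZ} give $q=2$. However, the constant $D$ in \cite[Lemma 5.5]{LNZ}, which enters \eqref{old}, is finite only if $\E[\bar K_1(X)^4]<\infty$, and then the last row applies. The constants in \cite{LNZ} are explicit, and some are exponential in $d$. We do not track ours, and we claim no improvement in $d$, in $\beta$ or in the range of step sizes. Nor do we claim that Theorem \ref{thm:W2} is sharp for $2<q<4$.

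Wang and Zhang \cite{WZ} treat a tamed SGHMC algorithm with superlinear gradients, which we do not cover. They obtain the Wasserstein-2 order $1/4$ under strong convexity and a polynomial version of \eqref{cia}. First-order bounds are known when the mean gradient is regular. Paulin and Whalley \cite{PW1} use Gaussian convolution inequalities for stochastic gradient kinetic sampling with smooth potentials. Ye and Zhang \cite{YZ} identify the first-order Wasserstein-1 bias of the stochastic gradient UBU scheme, assuming bounded second and third derivatives, strong convexity outside a ball and large friction. For an overdamped scheme, Zhou and Chen \cite{ZC} obtain first-order stationary Wasserstein bounds with nonsmooth oracles, under a condition on the averaged drift.

Less is known when the mean gradient is discontinuous. Non-convex overdamped schemes are studied in \cite{JLMS,DSZ}. In particular, \cite{DSZ} obtains the Wasserstein-2 order $1/4$ with stochastic gradients, under a one-sided Lipschitz condition and convexity at infinity. In the kinetic case, \cite{FNZ} samples nonsmooth targets by changing the dynamics. Hao, L\^e and Ling \cite{HLL} prove weak order $1/2$ on finite time intervals for an Euler-type scheme with singular drift, not necessarily of gradient form. We know of no earlier first-order bound for \eqref{sghmc} under Assumption \ref{A1}, even with exact gradients.

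The proof in \cite{LNZ} couples the chain with the diffusion and applies the contraction result of \cite{EGZ}. Both steps use that $h$ is Lipschitz. We work instead with the Poisson equation of the chain. Poisson equations are a standard way to study numerical invariant measures \cite{MST}, and the discrete version is used for stochastic gradient schemes in \cite{LYZ}. Lemma \ref{lem:maxreg} is a discrete analogue of the hypoelliptic estimate of Bouchut \cite{Bou}. Lemma \ref{lem:avg} is a velocity averaging lemma in the sense of \cite{GLPS}. Time-discrete averaging lemmas appear in \cite{BD,HMV}, and we follow \cite{BD} in taking the Fourier transform in position and velocity only. What is specific here is that averaging controls the consistency error of \eqref{sghmc} at the full order $\eta$.

\section{Applications}\label{sec:app}
\noindent The following criterion requires no density of the data.

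\begin{proposition}\label{prop:app}
In \eqref{opt}, let $U(\theta,x)=l(\theta,x)+\lambda_r|\theta|^2$, where $\lambda_r>0$, $l$ is Borel and $\E|l(0,X)|<\infty$. Suppose that $l(\cdot,x)$ is $K(x)$-Lipschitz and $\E[K(X)^q]<\infty$. Let $G$ be Borel, with $|G(\theta,x)|\le K(x)$ and, for each $x$, $G(\cdot,x)=\nabla l(\cdot,x)$ almost everywhere. Then $H(\theta,x):=2\lambda_r\theta+G(\theta,x)$ fits the setting of Section \ref{sec:setting} and satisfies Assumptions \ref{A1}--\ref{A3}.
\end{proposition}
\begin{proof} See Appendix \ref{app:D}. \end{proof}

\subsection{Quantile estimation for laws with atoms}
For $\alpha\in(0,1)$, take $l(\theta,x)=(\alpha-\one_{\{x<\theta\}})(x-\theta)$, $G(\theta,x)=\one_{\{x<\theta\}}-\alpha$ and $K=1$. Our results hold with $q=4$ for every integrable $X$. Here $h(\theta)=2\lambda_r\theta+\mathbb P(X<\theta)-\alpha$ jumps at each atom of $X$, so \eqref{cia} fails for every empirical law. A bounded density is required in \cite[Proposition 4.1]{LNZ}.

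\subsection{ReLU networks on finite data sets}
Let $\mathfrak N(\theta,\cdot)$ be a feed-forward ReLU network of any depth, with weights and biases $R\tanh(\theta_i/R)$ for a fixed $R>0$. This way of bounding parameters is taken from \cite{LNZ}. For $x=(x_{\rm in},x_{\rm out})$ put $l(\theta,x)=|x_{\rm out}-\mathfrak N(\theta,x_{\rm in})|^2$. By induction over the layers, $|\mathfrak N|$ and its Lipschitz constant in $\theta$ are bounded by a multiple of $\jb x$. Hence $K$ can be taken to be a multiple of $\jb x^2$. Let $G=\nabla_\theta l$ where this exists, and $G=0$ elsewhere. Our results then hold with $q=4$ if $\E|X|^8<\infty$, in particular for every finite training set. All layers are trained. In \cite[Proposition 4.2]{LNZ} there is one ReLU layer, its input weights are frozen, and conditional densities of the data must be bounded.

\section{Proof of Main Theorems}\label{sec:proof}
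\noindent From now on Assumptions \ref{A1}--\ref{A3} hold and $0<\eta\le\eta_0$.

\subsection{Auxiliary processes}
Let $\xi$ be a standard Gaussian vector in $\R^d$, independent of $X$, and put
\[
\kappa:=\gamma/\beta,\quad\varsigma:=\sqrt{2\kappa\eta},\quad \ell:=\log(1/\eta),\quad B(z):=-\gamma v-h(\theta),\quad Y:=H(\theta,X)-h(\theta).
\]
Define velocity smoothing and free transport by
\[
Nf(\theta,v):=\E f(\theta,v+\varsigma\xi),\qquad T_sf(\theta,v):=f(\theta+sv,v),\qquad T:=T_\eta .
\]
The transition kernel of \eqref{sghmc} is
\[
Pf(z)=\E\big[(Nf)(\theta+\eta v,\,v+\eta(B(z)-Y))\big].
\]
We use two auxiliary chains. The \emph{free chain} has no force and no friction, and its kernel is $Q:=TN$. The \emph{truncated chain} has the kernel $\tP$ obtained from $P$ by replacing $Y$ with
\[
\tY:=\one_{\{\jb\theta\le\eta^{-1/4}\}}(S-\E S),\qquad S:=Y\one_{\{|Y|\le M\}},
\]
where
\[
M^2:=\frac1\eta\Big(1+\frac{(q-2)\ell}{8A}\Big),\qquad A:=\frac6\kappa .
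\]
It has the same mean force as \eqref{sghmc}, but light tails. We write $\tB:=B-\tY$.

\subsection{Preliminary estimates}\label{sec:prelim}
The next three results are proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:noise}
We have $\E\tY=0$, $|\tY|\le2M$ and $\E[|\tY|^2e^{A\eta|\tY|^2}]\le C\min\{\jb\theta^2,\eta^{-1/2}\}$. Consequently,
\begin{equation}\label{expB}
\E e^{3\eta|\tB|^2/\kappa}\le e^{C\eta\jb z^2},\qquad \E\big[|\tB|^2e^{3\eta|\tB|^2/\kappa}\big]\le C\jb z^2e^{C\eta|z|^2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lyap}
There are functions $\cV,\cW\ge1$, independent of $\eta$, with
\[
c\jb z^2\le\cV\le C\jb z^2,\qquad ce^{5\cE/8}\le\cW\le Ce^{3\cE/4},
\]
such that $K\cU\le(1-c\eta)\cU+C\eta$ for each pair $(K,\cU)\in\{(P,\cV),(\tP,\cV),(\tP,\cW)\}$.
\end{lemma}

\begin{proposition}\label{prop:erg}
For each of these pairs, $K$ has a unique invariant law $\mu_K$. It satisfies $\mu_K(\cU)\le C$, and
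\[
|K^nf-\mu_K(f)|\le Ce^{-c\eta n}\,\cU\qquad\text{for all $n\ge0$ and all Borel $f$ with }|f|\le\cU .
\]
\end{proposition}

We write $\mu_\eta$ and $\tmu$ for the invariant laws of $P$ and $\tP$.

\subsection{Proof of main results}\label{sec:pfmain}
We split the error as
\begin{equation}\label{split}
\cL(\theta_n^\eta,V_n^\eta)-\bpi=\big(\cL(\theta_n^\eta,V_n^\eta)-\mu_\eta\big)+\big(\mu_\eta-\tmu\big)+\big(\tmu-\bpi\big).
\end{equation}
By Proposition \ref{prop:erg}, the first term satisfies
\begin{equation}\label{first}
\|\cL(\theta_n^\eta,V_n^\eta)-\mu_\eta\|_{\mathrm{TV},2}\le Cm_0e^{-c\eta n}.
\end{equation}
The next two propositions treat the other terms. The second of them is the main estimate of the paper.

\begin{proposition}\label{prop:trunc}
We have $\|\mu_\eta-\tmu\|_{\mathrm{TV},2}\le C\delta_q(\eta)$.
\end{proposition}
\begin{proof} See Appendix \ref{app:trunc}. \end{proof}

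\begin{proposition}\label{prop:core}
For every bounded Borel $f$ that is Lipschitz in $v$, uniformly in $\theta$,
\[
|\tmu(f)-\bpi(f)|\le C\eta\big(\|f\|_{L^2(\bpi)}+\|\nabla_vf\|_{L^2(\bpi)}\big).
\]
\end{proposition}
\begin{proof} See Appendices \ref{app:fourier}--\ref{app:core}. \end{proof}

To pass to $W_2$ we use an inequality of Peyre \cite{Pey}, in the following form.

\begin{lemma}\label{lem:peyre}
Let $\nu$ be a probability measure such that $|\nu(f)-\bpi(f)|\le\epsilon\|\nabla f\|_{L^2(\bpi)}$ for all bounded Lipschitz $f$. Then $W_2(\nu,\bpi)\le2\epsilon$.
\end{lemma}
\begin{proof}
For bounded Lipschitz $f$, let $f_t(z):=\inf_{z'}\{f(z')+|z-z'|^2/(2t)\}$ and $f_0:=f$. This function is bounded, Lipschitz in $(t,z)$ and nonincreasing in $t$, and $\partial_tf_t=-|\nabla f_t|^2/2$ almost everywhere. Put $\nu_t:=\nu+(1-t)^2(\bpi-\nu)$. For almost every $t\in(0,1)$,
\[
\frac{\mathrm d}{\mathrm dt}\nu_t(f_t)\le2(1-t)\epsilon\|\nabla f_t\|_{L^2(\bpi)}-\frac{(1-t)^2}2\|\nabla f_t\|^2_{L^2(\bpi)}\le2\epsilon^2 .
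\]
By Kantorovich duality, $W_2^2(\nu,\bpi)/2=\sup_f\{\nu(f_1)-\bpi(f)\}\le2\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W2} and Corollary \ref{cor:W1}]
Apply Proposition \ref{prop:core} to $f-\bpi(f)$ and use the Poincar\'e inequality of Remark \ref{rmk:E}. Lemma \ref{lem:peyre} then gives $W_2(\tmu,\bpi)\le C\eta\le C\sqrt{\delta_q(\eta)}$. For any probability measures, $W_2^2(\nu,\nu')\le2\|\nu-\nu'\|_{\mathrm{TV},2}$ by \cite[Theorem 6.15]{Vil}. Together with \eqref{first}, Proposition \ref{prop:trunc} and the triangle inequality, this proves the theorem.

Now let $f$ be Borel and $1$-Lipschitz in $v$, with $|f|\le\jb z^2$. Applying Proposition \ref{prop:core} to $\max\{-R,\min\{f,R\}\}$ and letting $R\to\infty$, we get $|\tmu(f)-\bpi(f)|\le C\eta$. By \eqref{split},
\[
|\E f(\theta_n^\eta,V_n^\eta)-\bpi(f)|\le C(\eta+\delta_q(\eta))+Cm_0e^{-c\eta n}.
\]
This class contains the $1$-Lipschitz functions vanishing at $0$, and all Borel functions of $\theta$ bounded by $\jb\theta^2$. The corollary follows.
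\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Since $|u-u(0)|\le C\jb\theta^2$, Corollary \ref{cor:W1} bounds $\E[u(\theta_n^\eta)]-\pi_\beta(u)$. For the rest we adapt the entropy argument of \cite{RRT}. By \eqref{Eprop}, $u$ attains its minimum $u_*$ at some $\theta_*$. With $\mathsf H$ the differential entropy,
\[
\beta(\pi_\beta(u)-u_*)=\mathsf H(\pi_\beta)-\log\int e^{-\beta(u-u_*)}\dd\theta .
\]
Integration by parts gives $\pi_\beta(\theta\cdot h)=d/\beta$, so $\pi_\beta(|\theta|^2)\le(b+d/\beta)/a$. Comparison with a Gaussian law yields $\mathsf H(\pi_\beta)\le\frac d2\log\big(2\pi e(b+d/\beta)/(ad)\big)$.

The gradient of $y\mapsto u(\theta_*+y)+u(\theta_*-y)$ is bounded almost everywhere by $L(1+2|y|)$. As $u(\theta_*-y)\ge u_*$, it follows that $u(\theta_*+y)-u_*\le L(|y|+|y|^2)$. Jensen's inequality for the law $\mathcal N(\theta_*,s^2I_d)$, with $s=(1+\beta L)^{-1}$, gives
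\[
\log\int e^{-\beta(u-u_*)}\dd\theta\ge\frac d2\log(2\pi es^2)-\beta L(s\sqrt d+s^2d)\ge\frac d2\log(2\pi es^2)-2d .
\]
Subtracting the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By \eqref{first}, the limit equals $W_2(\mu_\eta,\bpi)$.

(i) Invariance gives $\mu_\eta(|\theta+\eta v|^2)=\mu_\eta(|\theta|^2)$, that is, $\mu_\eta(\theta\cdot v)=-\frac\eta2\mu_\eta(|v|^2)$. By Theorem \ref{thm:W2}, $\mu_\eta(|v|^2)\ge d/(2\beta)$ for small $\eta$. Since $\bpi(\theta\cdot v)=0$ and both laws have second moments at most $C$,
\[
\eta d/(4\beta)\le|\mu_\eta(\theta\cdot v)-\bpi(\theta\cdot v)|\le CW_2(\mu_\eta,\bpi).
\]

(ii) We use rare large values of the noise, as in the overdamped example of \cite{PW2}. Let $X=\pm R$ with probability $1/(2R^2)$ each, and $X=0$ otherwise. The invariant law $\nu_R$ is the law of
\[
\sum_{j\ge0}\begin{pmatrix}1&\eta\\-\eta&1-\eta\end{pmatrix}^{j}\begin{pmatrix}0\\ \sqrt{2\eta}\,\xi_{j+1}-\eta X_{j+1}\end{pmatrix},
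\]
where the matrix has spectral radius less than one. Let $\nu$ be the invariant law for $X=0$. Then $\nu_R(|z|^2)=(1+\eta/2)\nu(|z|^2)$, and $\nu(|z|^2)\ge1$ for small $\eta$ by Theorem \ref{thm:W2}. Since $\E|X|=1/R$, we also have $W_1(\nu_R,\nu)\to0$ as $R\to\infty$.

Put $g_t(z):=(|z|-t)_+$. The function $|z|^2-g_t^2$ is Lipschitz, so $\lim_R\nu_R(g_t^2)\ge\eta/2$. As $g_t$ is $1$-Lipschitz, $W_2(\nu_R,\bpi)\ge\nu_R(g_t^2)^{1/2}-\bpi(g_t^2)^{1/2}$. Take first $t$ and then $R$ large.
\end{proof}

\appendix

\section{Proofs of Section \ref{sec:setting}}\label{app:A}
\begin{proof}[Proof of Remark \ref{rmk:LNZ}]
In the notation of \cite{LNZ}, Assumption 1 there gives
\[
|h(\theta)-h(\theta')|\le L_1\E[(1+2|X|)^\rho]\,|\theta-\theta'|+2\E[\bar K_1(X)]
\]
and $|H(\theta,x)|\le(1+|x|)^{\rho+1}(L_1|\theta|+L_2)+|F(0,0)|+\bar K_1(x)$. Assumption 2 there states that $\E|X|^{4(\rho+1)}$ and $\E[\bar K_1(X)^2]$ are finite. This proves our Assumptions \ref{A1} and \ref{A2}. Our Assumption \ref{A3} is \cite[Remark 2.3]{LNZ}.
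\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:E}]
We have $\nabla(u*\varphi)=h*\varphi$, and $|h(\theta-y)-h(\theta)|\le2L$ for $|y|\le1$. The derivatives of $\varphi$ integrate to zero, so the first line of \eqref{Eprop} follows. With Assumptions \ref{A1} and \ref{A3} it gives $|\nabla\cE|\le C\jb z$ and $z\cdot\nabla\cE\ge c|z|^2-C$. Integration along rays gives the bounds on $\cE$. Next, $|u(\theta-y)-u(\theta)+h(\theta)\cdot y|\le2L$ for $|y|\le1$. As $\varphi$ is even, $|u*\varphi-u|\le2L$, which gives the bounds on $p$.

Finally, $g:=\jb z^2$ satisfies $\Delta g-\nabla\cE\cdot\nabla g\le-cg+C\one_{\{|z|\le R\}}$ for some $R\le C$. By \cite[Theorem 1.4]{BBCG}, such an inequality implies a Poincar\'e inequality for the law proportional to $e^{-\cE}$, with constant $(1+CC_R)/c$. Here $C_R$ is the Poincar\'e constant of its restriction to $\{|z|\le R\}$, and $C_R\le C$ because $|\cE|\le C$ on this ball. The inequality passes to $\bpi$ since the two densities are comparable.
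\end{proof}

\section{Proofs of Section \ref{sec:prelim}}\label{app:B}
\begin{proof}[Proof of Lemma \ref{lem:noise}]
The first two claims are clear. For the third, we may assume $\jb\theta\le\eta^{-1/4}$. Then
\[
\E\big[|Y|^2\one_{\{|Y|>\eta^{-1/2}\}}\big]\le\sigma^q\jb\theta^q\eta^{(q-2)/2}\le\sigma^q\jb\theta^2\eta^{(q-2)/4},\qquad e^{2A\eta M^2}=e^{2A}\eta^{-(q-2)/4}.
\]
Splitting at $|Y|=\eta^{-1/2}$, we get $\E[|S|^2e^{2A\eta|S|^2}]\le C\jb\theta^2$. The inequality $e^x\le1+xe^x$ then gives $\E e^{2A\eta|S|^2}\le C$. Since $|\tY|^2\le2|S|^2+2\sigma^2\jb\theta^2$ and $\eta\jb\theta^2\le1$, the third claim follows.

For every $\theta$ we now have $\E e^{A\eta|\tY|^2}\le1+C\eta\jb\theta^2$. Also $3|\tB|^2/\kappa\le A|B|^2+A|\tY|^2$ and $|B|\le C\jb z$. This gives \eqref{expB}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
As usual for kinetic dynamics, see \cite{EGZ}, we add a cross term to the energy. Let $\cV:=\cE+\epsilon\,\theta\cdot v+C_0$ and $\cW:=e^{2\cV/3}$. By \eqref{Eprop}, the stated comparisons hold if $\epsilon>0$ is small and $C_0$ is large. Moreover,
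\[
(v,B)\cdot\nabla\cV=v\cdot(\nabla_\theta\cE-\beta h)-(\beta\gamma-\epsilon)|v|^2-\epsilon\gamma\,\theta\cdot v-\epsilon\,\theta\cdot h,
\]
and $\nabla_v\cV=\beta v+\epsilon\theta$. Hence
\[
(v,B)\cdot\nabla\cV+\tfrac34\kappa|\nabla_v\cV|^2\le C\jb v-\big(\tfrac{\beta\gamma}4-\epsilon\big)|v|^2+\tfrac{\epsilon\gamma}2|\theta||v|-(\epsilon a-\kappa\epsilon^2)|\theta|^2 .
\]
Fix $\epsilon$ so small that the right-hand side is at most $C-c|z|^2$. Put $\bar z:=z+\eta(v,B)$ and $\lambda:=\nabla_v\cV(\bar z)$. As $\nabla^2\cV$ is bounded, for small $\eta$ we obtain
\begin{equation}\label{det}
\cV(\bar z)+\tfrac34\kappa\eta|\lambda|^2\le\cV(z)+\eta(C-c|z|^2).
\end{equation}
The next state is $\bar z+(0,s)$, with $s=\varsigma\xi-\eta Y$ for $P$ and $s=\varsigma\xi-\eta\tY$ for $\tP$, and
\[
\cV(\bar z+(0,s))=\cV(\bar z)+\lambda\cdot s+\beta|s|^2/2 .
\]
In both cases $\E s=0$ and $\E|s|^2\le C\eta+C\eta^2\jb z^2$. This proves the two claims for $\cV$.

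For $\cW$, use $|s|^2/2\le\varsigma^2|\xi|^2+\eta^2|\tY|^2$ and independence. A Gaussian integral gives
\[
\log\E\exp\big(\tfrac23(\varsigma\lambda\cdot\xi+\beta\varsigma^2|\xi|^2)\big)\le C\eta+\big(\tfrac49\kappa+C\eta\big)\eta|\lambda|^2 .
\]
Let $x:=-\frac23\eta\lambda\cdot\tY$ and $y:=\frac23\beta\eta^2|\tY|^2$. Then $0\le y\le1$ for small $\eta$, and $|x|\le\eta|\lambda|^2/(4A)+A\eta|\tY|^2$. From $e^{x+y}\le1+x+(x^2+y)e^{|x|+y}$ and Lemma \ref{lem:noise},
\[
\E e^{x+y}\le1+C\eta^{3/2}(1+|\lambda|^2)e^{\eta|\lambda|^2/(4A)}\le\exp\big(C\eta+(\tfrac\kappa{24}+C\sqrt\eta)\eta|\lambda|^2\big).
\]
Since $\frac49+\frac1{24}<\frac23\cdot\frac34$, \eqref{det} yields $\tP\cW\le e^{\eta(C-c|z|^2)}\cW$ for small $\eta$. The factor is at most $e^{-\eta}$ outside a fixed ball, and $\cW\le C$ on that ball. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:erg}]
Let $n_1$ be the least integer with $n_1\eta\ge1$, and let $n:=2n_1$. By Lemma \ref{lem:lyap}, $K^n\cU\le\varrho\,\cU+C_1$ with $\varrho<1$ and $C_1$ independent of $\eta$. We show that the laws $K^n(z,\cdot)$ overlap for $z$ in any fixed ball.

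Start a chain at $z$, with the force $B-Y$ replaced by a constant $a'$ for $n_1$ steps and by a constant $a''$ for the next $n_1$ steps. Choose them so that
\[
v+n_1\eta(a'+a'')=0,\qquad\theta+n\eta v+\eta^2\big(\tfrac12n_1(n_1-1)(a'+a'')+n_1^2a'\big)=0 .
\]
Then $|a'|+|a''|\le C|z|$. This Gaussian chain $(z_j)$ has second moments at most $C\jb z^2$ up to time $n$, and its law at time $n$ is $\nu:=Q^n(0,\cdot)$. Denote its force at step $j$ by $a_j$. The chain rule and the convexity of relative entropy give
\[
\operatorname{KL}\big(\nu\,\|\,K^n(z,\cdot)\big)\le C\eta\sum_{j<n}\big(|a_j|^2+\E\jb{z_j}^2\big)\le C\jb z^2 .
\]
For every Borel set $E$, this entropy is at least $\nu(E)\log(1/K^n(z,E))-\log2$. Thus $\nu(E)\ge1/2$ implies $K^n(z,E)\ge e^{-C\jb z^2}$. Now let $|z|,|z'|\le R$, and apply this to whichever part of a Hahn decomposition of $K^n(z,\cdot)-K^n(z',\cdot)$ has $\nu$-measure at least $1/2$. It shows that $K^n(z,\cdot)\wedge K^n(z',\cdot)$ has mass at least $\alpha:=e^{-C(1+R^2)}$.

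We conclude by the argument of Hairer and Mattingly \cite{HM}. Take $R$ such that the ball contains $\{\cU\le R_1\}$, where $R_1:=4C_1/(1-\varrho)$. Consider the metric
\[
\mathsf d(z,z'):=\one_{\{z\ne z'\}}\big(2+\tfrac{\alpha}{2C_1}\Sigma\big),\qquad\Sigma:=\cU(z)+\cU(z').
\]
Under a maximal coupling of $K^n(z,\cdot)$ and $K^n(z',\cdot)$, the expected distance is at most $2-\alpha+\frac{\alpha}{2C_1}\varrho\Sigma$ if $\Sigma\le R_1$, and at most $2+\frac{\alpha}{2C_1}\frac{1+\varrho}2\Sigma$ otherwise. So $K^n$ contracts the transport distance of $\mathsf d$ by a factor less than one that is independent of $\eta$. This distance is equivalent to the $\cU$-weighted total variation distance, which is complete. Hence $K^n$ has a unique invariant law that integrates $\cU$, and by uniqueness it is invariant for $K$. The drift inequality gives $\mu(\cU)\le C$ for every invariant law $\mu$. Since $2\le n\eta\le4$ and $K^j\cU\le C\cU$ for all $j$, the proposition follows.
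\end{proof}

\section{Proofs of Section \ref{sec:pfmain}}\label{app:C}

\subsection{Proof of Proposition \ref{prop:trunc}}\label{app:trunc}
We begin with a derivative bound for the free chain. If $|\chi|\le\jb z^r$ with $r\in\{2,4\}$, then
\begin{equation}\label{bismut}
|\nabla_v^iNQ^j\chi|\le C((j+1)\eta)^{-i/2}\jb z^r,\qquad i=1,2,\quad0\le j\eta\le1 .
\end{equation}
Indeed, with independent standard Gaussian vectors $\xi_0,\dots,\xi_j$,
\[
NQ^j\chi(z)=\E\,\chi\Big(\theta+j\eta v+\eta\varsigma\sum_{l=0}^j(j-l)\xi_l,\ v+\varsigma\sum_{l=0}^j\xi_l\Big).
\]
The numbers $c_l:=\frac{2(2j+1)-6l}{(j+1)(j+2)}$ satisfy $\sum c_l=1$, $\sum lc_l=0$ and $\sum c_l^2=c_0\le4/(j+1)$. Shifting $v$ by $s$ therefore has the same effect as shifting each $\xi_l$ by $c_ls/\varsigma$. Differentiating the Gaussian density in $s$ and using the Cauchy--Schwarz inequality gives \eqref{bismut}.

Let $|f|\le\jb z^2$, $\Phi:=\eta\sum_{n\ge0}(P^nf-\mu_\eta(f))$ and $\Psi:=N\Phi$. By Proposition \ref{prop:erg}, $|\Phi|+|\Psi|\le C\jb z^2$ and $\Phi-P\Phi=\eta(f-\mu_\eta(f))$. We claim that
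\begin{equation}\label{supreg}
|\nabla_v\Psi|\le C\jb z^3,\qquad|\nabla_v^2\Psi|\le C\ell\jb z^4 .
\end{equation}
The number $J:=\sup_z|\nabla_v\Psi(z)|/\jb z^3$ is finite by \eqref{bismut} with $j=0$. Distinguishing $|s|\le1$ from $|s|>1$, we have
\[
|\Psi(\theta+\eta v,v+s)-\Psi(\theta+\eta v,v)|\le CJ\jb z^3|s|+C\jb z^2|s|^2 .
\]
Take $s=\eta(B-Y)$ and average. This bounds $P\Phi-Q\Phi$, and shows that $F:=(\Phi-Q\Phi)/\eta$ satisfies $|F|\le C(1+J)\jb z^4$. For every $n\ge0$,
\begin{equation}\label{duh}
\Psi=NQ^n\Phi+\eta\sum_{j<n}NQ^jF .
\end{equation}
For $n\eta\le1$, \eqref{bismut} therefore gives
\[
|\nabla_v\Psi(z)|\le C((n+1)\eta)^{-1/2}\jb z^2+C\sqrt{n\eta}\,(1+J)\jb z^4 .
\]
At the point $z$ choose $n=\lfloor\epsilon^2/(\eta\jb z^2)\rfloor$, with $\epsilon\in(0,1)$. This yields $J\le C/\epsilon+C\epsilon(1+J)$, and a small fixed $\epsilon$ gives $J\le C$. Then \eqref{duh} with $n=\lfloor1/\eta\rfloor$ and \eqref{bismut} with $i=2$ complete the proof of \eqref{supreg}.

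By the invariance of $\tmu$,
\[
\tmu(f)-\mu_\eta(f)=\eta^{-1}\tmu(\tP\Phi-P\Phi).
\]
Fix $z$, let $\bar z:=z+\eta(v,B)$, and put $\rho(s):=\Psi(\bar z-(0,s))-\Psi(\bar z)+s\cdot\nabla_v\Psi(\bar z)$. Both noises are centred, so $\tP\Phi(z)-P\Phi(z)=\E[\rho(\eta\tY)-\rho(\eta Y)]$. By \eqref{supreg} and the quadratic growth of $\Psi$,
\[
|\rho(s)|\le C\ell\jb z^4|s|^2\quad\text{for all }s,\qquad|\nabla\rho(s)|\le C\ell\jb z^4|s|\quad\text{for }|s|\le1 .
\]
Suppose that $\jb\theta\le\eta^{-1/4}$. We have $2\eta M\le1$ for small $\eta$, and $|\E S|=|\E(Y-S)|\le C\jb z^4M^{1-q}$. Hence
\begin{align*}
\E|\rho(\eta Y)-\rho(\eta S)|&\le C\ell\eta^2\jb z^4\,\E\big[|Y|^2\one_{\{|Y|>M\}}\big]\le C\ell\eta^2\jb z^8M^{2-q},\\
\E|\rho(\eta\tY)-\rho(\eta S)|&\le C\ell\eta^2\jb z^4\,\E|S|\;|\E S|\le C\ell\eta^2\jb z^9M^{1-q}.
\end{align*}
If $\jb\theta>\eta^{-1/4}$, then $\tY=0$ and $\E|\rho(\eta Y)|\le C\ell\eta^2\jb z^6\le C\ell\eta^4\jb z^{14}$. In both cases $|\tP\Phi-P\Phi|\le C\ell\eta^2M^{2-q}\jb z^{14}$. Since $\tmu(\cW)\le C$, the definition of $M$ gives
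\[
|\tmu(f)-\mu_\eta(f)|\le C\ell\eta M^{2-q}\le C\delta_q(\eta).
\]
This proves Proposition \ref{prop:trunc}.\qed

\subsection{Two estimates for the free chain}\label{app:fourier}
Let $(k,\omega)$ be the Fourier variables dual to $(\theta,v)$. We often suppress $k$. Then
\[
\widehat{Nf}(\omega)=e^{-\kappa\eta|\omega|^2}\hat f(\omega),\qquad\widehat{T_sf}(\omega)=\hat f(\omega-sk).
\]
If $f\in L^2$, then for almost every $k\neq0$ the sum $\sum_n|\hat f(\omega-n\eta k)|^2$ is locally integrable in $\omega$. So $\hat f(\omega-n\eta k)\to0$ almost everywhere as $n\to\infty$, which justifies the iterations below. Put $D:=(\eta\nabla_\theta,\nabla_v)$.

\begin{lemma}\label{lem:maxreg}
Let $\phi,G\in L^2$ satisfy $\phi-Q\phi=\eta G$. Then $\phi=\phi_1+\phi_2$, where
\[
\sum_{j\le2}\|D^j\phi_1\|_2+\eta^{-1}\|\phi_2\|_2\le C(\|\phi\|_2+\|G\|_2).
\]
\end{lemma}
\begin{proof}
Let $\Lambda(\omega):=\min\{|\omega|^2+\eta^2|k|^2,\,1/\eta\}$. It suffices to show that $\|\Lambda\hat\phi\|_2\le C\|\hat G\|_2$, since we can then take $\hat\phi_1:=\hat\phi\one_{\{\Lambda<1/\eta\}}$. Iterating the equation gives
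\[
\hat\phi(\omega)=\eta\sum_{n\ge0}E_n(\omega)\hat G(\omega-n\eta k),\qquad E_n(\omega):=\exp\Big(-\kappa\eta\sum_{l=1}^n|\omega-l\eta k|^2\Big).
\]
The sum in the exponent equals $n|\omega-\frac{n+1}2\eta k|^2+\frac{n(n^2-1)}{12}\eta^2|k|^2$. Hence, for $n\ge2$,
\[
\max\{E_n(\omega),E_n(\omega+n\eta k)\}\le\exp\big(-cn\eta\Lambda(\omega)-cn^3\eta^3|k|^2\big).
\]
We also have $\eta\Lambda\le1$, which handles $n=0,1$, and $\Lambda(\omega+n\eta k)\le2\Lambda(\omega)+2n^2\eta^2|k|^2$. The sums $\sum_{n\ge1}xe^{-cnx}$ and $\sum_{n\ge1}n^2xe^{-cn^3x}$ are bounded uniformly in $x\ge0$. Therefore
\[
\sum_{n\ge0}\eta\,(\Lambda E_n)(\omega)\le C,\qquad\sum_{n\ge0}\eta\,(\Lambda E_n)(\omega+n\eta k)\le C .
\]
By the first bound and the Cauchy--Schwarz inequality, $|\Lambda\hat\phi|^2(\omega)\le C\sum_n\eta(\Lambda E_n)(\omega)|\hat G(\omega-n\eta k)|^2$. Integrate, change variables, and use the second bound.
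\end{proof}

The next lemma gains a full factor $\eta$ from $T_s-I$, although none of the functions has a derivative in $\theta$.

\begin{lemma}[Velocity averaging]\label{lem:avg}
Let $\psi,G\in H^1_v$ satisfy $\psi-NT\psi=\eta G$, and let $\jb vg\in H^3_v$. For $0\le s\le\eta$ and every multi-index $\alpha$ with $|\alpha|\le1$,
\[
\big|\big(g,(T_s-I)\partial_v^\alpha\psi\big)\big|\le C\eta\,\|\jb vg\|_{H^3_v}\,\|G\|_{H^1_v}.
\]
\end{lemma}
\begin{proof}
Fix $k\ne0$, and let $\|\cdot\|$ be the norm of $L^2(\mathrm d\omega)$. Put $G_1(\omega):=\jb\omega|\hat G(\omega)|$. Iterating the equation gives $|\hat\psi(\omega)|\le\eta\sum_{n\ge0}|\hat G(\omega-n\eta k)|$. Hence
\begin{equation}\label{cs}
|\hat\psi(\omega)|^2\le\eta^2\Big(\sum_{n\ge0}\jb{\omega-n\eta k}^{-2}\Big)\Big(\sum_{n\ge0}G_1(\omega-n\eta k)^2\Big).
\end{equation}
Comparison with an integral along the direction of $k$ shows that
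\begin{equation}\label{lattice}
\sup_\omega\sum_{n\in\mathbb Z}\jb{\omega-n\eta k}^{-2}\le C\Big(1+\frac1{\eta|k|}\Big).
\end{equation}
Let $\mathcal I(k)$ be the contribution of the frequency $k$ to the inner product in Plancherel's formula.

\emph{Case $\eta|k|\le1$.} Multiply \eqref{cs} by $\jb\omega^{-2}$, integrate, and use \eqref{lattice} twice. This gives $\|\jb\omega^{-1}\hat\psi\|\le C|k|^{-1}\|G_1\|$. Moving the shift onto $\hat g$ and using $s|k|\le1$, we obtain
\[
|\mathcal I(k)|\le\big\|\jb\omega^2\big(\hat g(\cdot+sk)-\hat g\big)\big\|\,\big\|\jb\omega^{-1}\hat\psi\big\|\le C\eta\,\|\jb\omega^2\nabla_\omega\hat g\|\,\|G_1\| .
\]

\emph{Case $\eta|k|>1$.} Here we bound the terms with $T_s$ and with $I=T_0$ separately. Let $0\le t\le\eta$. By $\jb{x+y}^2\le2\jb x^2\jb y^2$ and $\jb{tk}^2\le2\eta^2|k|^2$,
\[
\sum_{n\ge0}\frac{\jb{\omega-tk}^2}{\jb{\omega-(t+n\eta)k}^2}\le4\jb\omega^4\sum_{n\ge0}\frac{\jb{tk}^2}{\jb{(t+n\eta)k}^2}\le4\jb\omega^4\Big(1+\sum_{n\ge1}\frac2{n^2}\Big).
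\]
This uses that $t$ and $n\eta$ have the same sign. Now \eqref{cs} and \eqref{lattice} give
\[
\int\frac{\jb{\omega-tk}^2|\hat\psi(\omega-tk)|^2}{\jb\omega^6}\dd\omega\le C\eta^2\sum_{n\ge0}\int\frac{G_1(\omega-(t+n\eta)k)^2}{\jb\omega^2}\dd\omega\le C\eta^2\|G_1\|^2 .
\]
The Fourier transform of $T_t\partial^\alpha_v\psi$ is bounded by $\jb{\omega-tk}|\hat\psi(\omega-tk)|$. Taking $t=s$ and $t=0$, we get $|\mathcal I(k)|\le C\eta\|\jb\omega^3\hat g\|\,\|G_1\|$.

Integration in $k$ and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\subsection{Weighted norms}\label{app:weights}
We apply these lemmas after multiplication by the weights $w_r:=e^{-r\cE}$, $|r|\le2$. The letter $\Theta$ denotes a function of the form $C\jb z^Ce^{C\eta|z|^2}$. It may change between occurrences, and it does not depend on $r$. By \eqref{Eprop}, for fixed $r<r'$ and small $\eta$ we have $\Theta w_{r'}\le Cw_r$ and $\|\Theta w_{r'-r}\|_2\le C$.

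For $|s|,|s'|\le\eta$ and $y\in\R^d$, consider the displacement $\zeta=\zeta(z,y):=(sv+s'\varsigma y,\ \varsigma y)$. For $t\in[0,1]$ and small $\eta$, \eqref{Eprop} gives
\[
|\cE(z+t\zeta)-\cE(z)|\le C\jb z|\zeta|+C|\zeta|^2\le C\eta\jb z^2+|y|^2/32 .
\]
Therefore
\begin{equation}\label{W0}
\big(\Theta\,|\nabla^jw_r|\big)(z+t\zeta)\le\Theta(z)w_r(z)e^{|y|^2/8},\qquad0\le j\le3 .
\end{equation}
Let $\mathsf m$ be $w_r$ or one of its first partial derivatives. Taylor's formula, \eqref{W0} and $\E\xi=0$ give
\begin{equation}\label{W1}
\begin{gathered}
|\mathsf m(z+\zeta(z,y))-\mathsf m(z)|\le\sqrt\eta\,\Theta w_r\jb ye^{|y|^2/8},\\
|\E\,\mathsf m(z+\zeta(z,\xi))-\mathsf m(z)|+|T_s\mathsf m(z)-\mathsf m(z)|\le\eta\,\Theta w_r .
\end{gathered}
\end{equation}
Note that any polynomial times $e^{|y|^2/8}$ is square integrable for the standard Gaussian law.

For a function $\chi$ and a number $\epsilon>0$, both allowed to depend on $\eta$, we write
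\[
\chi=\cO(\epsilon)\quad\text{if}\quad\|w_r\chi\|_2\le C\epsilon\ \text{ for some numerical constant }r\in(0,1).
\]
The bound then holds for all larger $r$ as well. Since $N$ is symmetric and $T_s$ preserves Lebesgue measure, \eqref{W0} gives the following rules:
\begin{equation}\label{rules}
\chi=\cO(\epsilon)\quad\Longrightarrow\quad\Theta\chi,\ \ T_s\chi,\ \ (N|\chi|^2)^{1/2}=\cO(\epsilon),\qquad\int\Theta w_1|\chi|\dd z\le C\epsilon .
\end{equation}
Each use may replace $r$ by $(1+r)/2$ and decrease $\eta_0$. We use the rules only a fixed number of times.

Finally, for $s\in\R^d$ we have $N\chi(\theta,v+s)=\E[\chi(\theta,v+\varsigma\xi)\exp(s\cdot\xi/\varsigma-|s|^2/(2\varsigma^2))]$. Differentiation in $s$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{shift}
|\nabla_v^jN\chi(\theta,v+s)|\le C\eta^{-j/2}e^{|s|^2/\varsigma^2}\big(N|\chi|^2(\theta,v)\big)^{1/2},\qquad j=0,1,2 .
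\end{equation}

\subsection{Proof of Proposition \ref{prop:core}}\label{app:core}
By homogeneity, it suffices to prove $|\tmu(f)-\bpi(f)|\le C\eta$ when $\|f\|_{L^2(\bpi)}+\|\nabla_vf\|_{L^2(\bpi)}\le1$. In this subsection we put
\[
\bar f:=f-\tmu(f),\qquad\Phi:=\eta\sum_{n\ge0}\tP^n\bar f,\qquad\Psi:=N\Phi,\qquad F:=\frac{\Phi-Q\Phi}\eta .
\]
By Proposition \ref{prop:erg}, $|\Phi|\le C\|f\|_\infty\jb z^2$. We use this only to know that integrals are finite. The Poisson equation reads
\begin{equation}\label{poisson}
\Phi-\tP\Phi=\eta\bar f,\qquad\text{so that}\qquad F=\bar f+\eta^{-1}(\tP\Phi-Q\Phi).
\end{equation}
Steps 1--5 show that a weighted version of $\Psi$ satisfies the hypotheses of Lemma \ref{lem:avg}. Step 6 expresses the bias through the pairings bounded by that lemma.

\medskip
\noindent\emph{Step 1: $\bar f=\cO(1)$ and $\Phi=\cO(1)$.}
The law $\tP(z,\cdot)$ is a mixture of translates of $Q(z,\cdot)$ by $(0,\eta\tB)$. Let $Z(z,\cdot)$ be its density with respect to $Q(z,\cdot)$. By Jensen's inequality and \eqref{expB},
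\begin{equation}\label{lr}
\int Z^4\dd Q(z,\cdot)\le\E e^{3\eta|\tB|^2/\kappa}\le e^{C_1\eta\jb z^2},\qquad\int(Z-1)^2\dd Q(z,\cdot)\le\E e^{\eta|\tB|^2/(2\kappa)}-1\le\eta\Theta .
\end{equation}
Let $\tau\in(0,1)$ be small and $n\le n_0:=\lfloor\tau/\eta\rfloor$. Until $\tau$ is fixed, constants do not depend on it. The free chain from $z$ is $z_j=(\theta+j\eta v,v)+\Upsilon_j$. Here $\Upsilon_j$ is a centred Gaussian vector that does not depend on $z$, with covariance at most $C\tau I$ for $j\le n_0$.

By \eqref{lr}, the product $\prod_{j<n}Z(z_j,z_{j+1})^4e^{-C_1\eta\jb{z_j}^2}$ has expectation at most one. The Cauchy--Schwarz inequality, and then Jensen's inequality for the average over $j$, give for small $\tau$
\[
\E\prod_{j<n}Z(z_j,z_{j+1})^2\le\Big(\E\exp\Big(C_1\eta\sum_{j<n}\jb{z_j}^2\Big)\Big)^{1/2}\le\max_{j\le n}\big(\E e^{C_1\tau\jb{z_j}^2}\big)^{1/2}\le Ce^{C\tau|z|^2}.
\]
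Hence $|\tP^nf(z)|^2\le Ce^{C\tau|z|^2}\E f(z_n)^2$. Since $|z_n-z|\le\tau|z|+|\Upsilon_n|$,
\[
\cE(z_n)\le\cE(z)+C\sqrt\tau\jb z^2+C|\Upsilon_n|^2/\sqrt\tau .
\]
For small $\tau$, the lower bound on $\cE$ in \eqref{Eprop} therefore gives
\begin{equation}\label{short}
|\tP^nf(z)|^2\le Ce^{5\cE(z)/4}\,\E\Big[(f^2e^{-\cE})(z_n)\,e^{C|\Upsilon_n|^2/\sqrt\tau}\Big].
\end{equation}

The covariance of $\Upsilon_{n_0}$ has determinant $\big(\kappa^2\eta^4n_0^2(n_0^2-1)/3\big)^d\ge c\tau^{4d}$ if $\eta\le\tau/2$. Its density at $y\in\R^{2d}$ is thus at most $C\tau^{-2d}e^{-c|y|^2/\tau}$. Fix $\tau$ so small that $e^{C|y|^2/\sqrt\tau}$ times this bound is bounded in $y$, and that $\E e^{C|\Upsilon_n|^2/\sqrt\tau}\le C$ for all $n\le n_0$. The map $z\mapsto z_n$ preserves Lebesgue measure, and $\int f^2e^{-\cE}\dd z\le C$. So \eqref{short} gives
\[
\|w_{5/8}\tP^nf\|_2\le C\quad(n\le n_0),\qquad|\tP^{n_0}f|\le Ce^{5\cE/8}\le C\cW .
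\]
Proposition \ref{prop:erg} now yields $|\tmu(f)|\le C$ and $|\tP^{n_0+j}\bar f|\le Ce^{-c\eta j}\cW$. As $\|w_{4/5}\cW\|_2\le C$, summation proves the claim.

\medskip
\noindent\emph{Step 2: an energy estimate.}
Let $\Gamma:=Q(\Phi^2)-(Q\Phi)^2$ be the variance of $\Phi$ under $Q(z,\cdot)$. The difference $\tP\Phi-Q\Phi$ is the covariance of $Z$ and $\Phi$ under this law. By \eqref{poisson} and \eqref{lr},
\begin{equation}\label{Fbound}
\eta|F|\le\eta|\bar f|+\sqrt{\eta\Theta\Gamma}.
\end{equation}
Since $\Phi^2-(Q\Phi)^2\le2\Phi(\Phi-Q\Phi)$, Young's inequality gives
\[
\Gamma\le Q(\Phi^2)-\Phi^2+2\eta|\Phi F|\le Q(\Phi^2)-\Phi^2+\eta\big(\Theta\Phi^2+\bar f^2\big)+\tfrac12\Gamma .
\]
The adjoint of $Q$ is $NT_{-\eta}$, and $|NT_{-\eta}w_{2r}-w_{2r}|\le\eta\Theta w_{2r}$ by \eqref{W1}. Integrating against $w_{2r}$, we find
\[
\int\Gamma w_{2r}\dd z\le\eta\int\Theta\,(\Phi^2+\bar f^2)\,w_{2r}\dd z .
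\]
Thus $\sqrt\Gamma=\cO(\sqrt\eta)$ by Step 1, and $F=\cO(1)$ by \eqref{Fbound}.

\medskip
\noindent\emph{Step 3: second-order regularity.}
We have $Q(w_r\Phi)-w_rQ\Phi=(Qw_r-w_r)Q\Phi+\operatorname{Cov}_{Q(z,\cdot)}(w_r,\Phi)$. By \eqref{W1}, the function $\phi:=w_r\Phi$ satisfies
\[
|\phi-Q\phi|\le w_r\big(\eta|F|+\eta\Theta|Q\Phi|+\Theta\sqrt{\eta\Gamma}\big).
\]
The bracket is $\cO(\eta)$. For a suitable $r<1$, Lemma \ref{lem:maxreg} therefore applies with $\|\phi\|_2+\|G\|_2\le C$. Multiplying its decomposition by $w_{-r}$, we obtain, almost everywhere,
\begin{equation}\label{decomp}
\Phi=\Phi_1+\Phi_2,\qquad D^j\Phi_1=\cO(1)\quad(j\le2),\qquad\Phi_2=\cO(\eta).
\end{equation}
In particular, $\Psi$ and $\nabla_v\Psi$ are $\cO(1)$, by \eqref{shift} and \eqref{rules}.

\medskip
\noindent\emph{Step 4: expansion of one step.}
Recall that $\tP\Phi(z)=\E\Psi(\theta+\eta v,v+\eta\tB)$ and $\E\tB=B$. Taylor's formula in the velocity variable gives
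\begin{equation}\label{taylor}
\tP\Phi=T\Psi+\eta B\cdot T\nabla_v\Psi+\eta^2\cR,
\end{equation}
where $|\cR|\le\E\int_0^1|\tB|^2\,|\nabla_v^2\Psi(\theta+\eta v,v+t\eta\tB)|\dd t$. Apply \eqref{shift} with $j=0$ to $\nabla_v^2\Phi_1$, and with $j=2$ to $\Phi_2$. Together with \eqref{expB}, this gives
\[
|\cR|\le\Theta\Big(\big(Q|\nabla_v^2\Phi_1|^2\big)^{1/2}+\eta^{-1}\big(Q\Phi_2^2\big)^{1/2}\Big)=\cO(1).
\]
As $T\Psi=Q\Phi$, \eqref{poisson} and \eqref{taylor} show that $F=F_1+F_2$, with
\[
F_1:=\bar f+B\cdot Q\nabla_v\Phi_1,\qquad F_2:=B\cdot T\nabla_vN\Phi_2+\eta\cR .
\]
Now $\nabla_vB=-\gamma I$ and $\nabla_vQ=Q(\nabla_v+\eta\nabla_\theta)$, so differentiating $F_1$ in $v$ puts no derivative on $h$. By \eqref{decomp} and the normalization of $f$, both $F_1$ and $\nabla_vF_1$ are $\cO(1)$. By \eqref{shift}, $F_2=\cO(\sqrt\eta)$. One more use of \eqref{shift} gives
\begin{equation}\label{NF}
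NF=\cO(1),\qquad\nabla_vNF=\cO(1).
\end{equation}

\medskip
\noindent\emph{Step 5: the equation for $\psi:=w_r\Psi$.}
We claim that, for some numerical $r<1$,
\begin{equation}\label{psi}
\|\psi\|_{H^1_v}+\eta^{-1}\|\psi-NT\psi\|_{H^1_v}\le C .
\end{equation}
Since $\Psi=\eta NF+NQ\Phi$ and $T\psi=(Tw_r)Q\Phi$,
\[
\psi-NT\psi=\eta w_rNF+\cK(Q\Phi),\qquad\cK\chi:=w_rN\chi-N\big((Tw_r)\chi\big).
\]
The first term is covered by \eqref{NF}. For the second, write
\[
\cK\chi(z)=\E\big[\Xi(z,\xi)\,\chi(\theta,v+\varsigma\xi)\big],\qquad\Xi(z,y):=w_r(z)-w_r(z+\zeta(z,y)),
\]
with $s=s'=\eta$ in the definition of $\zeta$. We have $\nabla_v\Xi=\nabla_vw_r(z)-(\nabla_vw_r+\eta\nabla_\theta w_r)(z+\zeta)$. So \eqref{W0} and \eqref{W1} give
\begin{equation}\label{Xi}
|\Xi|+|\nabla_v\Xi|+|\nabla_y\Xi|\le\sqrt\eta\,\Theta w_r\jb ye^{|y|^2/8},\qquad|\E\,\Xi(z,\xi)|+|\E\nabla_v\Xi(z,\xi)|\le\eta\Theta w_r .
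\end{equation}
Split $Q\Phi=\Phi_1+\chi_2$, where $\chi_2:=\Phi_2-\eta F=\cO(\eta)$.

For the smooth part, $\nabla_v\cK\Phi_1=\E[\Phi_1\nabla_v\Xi+\Xi\,\nabla_v\Phi_1]$, with $\Phi_1$ and its gradient evaluated at $(\theta,v+\varsigma\xi)$. Write each expectation of a product as the product of the means plus a covariance. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\chi(\theta,v+\varsigma\xi)\le\varsigma^2N|\nabla_v\chi|^2$. With \eqref{Xi}, we obtain
\[
|\cK\Phi_1|+|\nabla_v\cK\Phi_1|\le w_r\,\eta\Theta\sum_{j\le2}\big(N|\nabla_v^j\Phi_1|^2\big)^{1/2}.
\]
For the rough part, we differentiate the Gaussian kernel instead:
\[
\nabla_v\cK\chi_2=\E\Big[\big(\nabla_v\Xi+\varsigma^{-1}(\xi\,\Xi-\nabla_y\Xi)\big)\,\chi_2(\theta,v+\varsigma\xi)\Big].
\]
By \eqref{Xi}, $|\cK\chi_2|+|\nabla_v\cK\chi_2|\le w_r\Theta(N\chi_2^2)^{1/2}$. In both bounds, the factor multiplying $w_r$ is $\cO(\eta)$ and does not depend on $r$. Choosing $r<1$ large enough proves \eqref{psi}. We fix this $r$.

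\medskip
\noindent\emph{Step 6: the bias.}
Integrating \eqref{poisson} against $p$ and inserting \eqref{taylor}, we get
\[
\tmu(f)-\bpi(f)=\eta^{-1}(p,T\Psi-\Psi)+(pB,T\nabla_v\Psi)+\eta^{-1}(p,N\Phi-\Phi)+\eta(p,\cR).
\]
Let $g_0:=\beta(v\cdot h)p$. The density $p$ is locally Lipschitz, and $g_0=-v\cdot\nabla_\theta p$ almost everywhere because $h=\nabla u$ almost everywhere. Hence $T_{-\eta}p-p=\int_0^\eta T_{-s}g_0\dd s$ almost everywhere, and
\[
(p,T\Psi-\Psi)=\int_0^\eta(g_0,T_s\Psi)\dd s .
\]
From $\nabla_vp=-\beta vp$ we obtain $\nabla_v\cdot(pB)=\kappa\Delta_vp+g_0$. Therefore $(g_0,\Psi)+(pB,\nabla_v\Psi)=-\kappa(N\Delta_vp,\Phi)$. Combining these identities yields
\begin{equation}\label{bias}
\begin{aligned}
\tmu(f)-\bpi(f)={}&\frac1\eta\int_0^\eta\big(g_0,(T_s-I)\Psi\big)\dd s+\big(pB,(T-I)\nabla_v\Psi\big)\\
&+\frac1\eta\big(Np-p-\kappa\eta N\Delta_vp,\ \Phi\big)+\eta(p,\cR).
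\end{aligned}
\end{equation}

Since $N=e^{\kappa\eta\Delta_v}$ and $|\Delta_v^2p|\le C\jb v^4w_1$, \eqref{W0} gives
\[
|Np-p-\kappa\eta N\Delta_vp|=\Big|\int_0^{\kappa\eta}t\,e^{t\Delta_v}\Delta_v^2p\dd t\Big|\le\eta^2\Theta w_1 .
\]
As $\Phi$ and $\cR$ are $\cO(1)$, the second line of \eqref{bias} is at most $C\eta$ in absolute value, by \eqref{rules}.

The first line is made of terms $(g,(T_s-I)\partial_v^\alpha\Psi)$, where $0\le s\le\eta$, $|\alpha|\le1$, and $g$ is $g_0$ or a component of $pB$. These functions $g$ are smooth in $v$, with $|\nabla_v^jg|\le C\jb z^Cw_1$ for $j\le3$. Since $\Psi=w_{-r}\psi$, the function $\partial_v^\alpha\Psi$ is a sum of at most two terms $\mathsf m\,\partial_v^{\alpha'}\psi$, where $|\alpha'|\le1$ and $\mathsf m$ is $w_{-r}$ or one of its first derivatives in $v$. For each of them,
\[
\big(g,(T_s-I)(\mathsf m\,\partial_v^{\alpha'}\psi)\big)=\big(g\mathsf m,(T_s-I)\partial_v^{\alpha'}\psi\big)+\big(g\,(T_s\mathsf m-\mathsf m),T_s\partial_v^{\alpha'}\psi\big).
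\]
Because $r<1$, we have $\|\jb vg\mathsf m\|_{H^3_v}\le C$. So Lemma \ref{lem:avg} and \eqref{psi} bound the first pairing by $C\eta$. By \eqref{W1}, $\|g(T_s\mathsf m-\mathsf m)\|_2\le\eta\|\Theta w_{1-r}\|_2\le C\eta$, so \eqref{psi} bounds the second pairing by $C\eta$ too. Thus $|\tmu(f)-\bpi(f)|\le C\eta$.\qed

\section{Proofs of Section \ref{sec:app}}\label{app:D}
\begin{proof}[Proof of Proposition \ref{prop:app}]
Let $\bar K:=\E[K(X)]$. The function $\E[l(\cdot,X)]$ is $\bar K$-Lipschitz. Testing against smooth compactly supported functions and using Fubini's theorem, we see that its weak gradient is $\E[G(\cdot,X)]$. Hence $u$ is locally Lipschitz and $h=\nabla u$ almost everywhere. Moreover, $|h(\theta)-2\lambda_r\theta|\le\bar K$ for every $\theta$. Assumptions \ref{A1}--\ref{A3} therefore hold with
\[
L=2\lambda_r+2\bar K,\qquad\sigma=1+2\big(\E[K(X)^q]\big)^{1/q},\qquad a=\lambda_r,\qquad b=\bar K^2/(4\lambda_r).\qedhere
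\]
\end{proof}

\end{document}
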